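# How Often Must a Private Preconditioner Be Refreshed? Nearly Tight Bounds for Noisy-Sum Training of Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling gradients before they are clipped and noised can greatly reduce the cost of differential privacy. Without public data, the scaling must be learned from earlier private releases. We determine how utility depends on the number of times it is relearned.

We study convex empirical risk minimization over subsets of the unit $\ell_p$ ball, $2\le p\le\infty$, with dual exponent $q$. Each example has a fixed coordinate-wise gradient bound, as in linear models, and each coordinate is used by at most $\Delta$ examples. With Gaussian privacy parameter $\mu\in[1/\Delta,1]$ and $K-1$ refreshes, our algorithm comes within a factor

$$(\mu\Delta)^{1/((q+2)K+1)}$$

of the noise-plus-bias guarantee of the best diagonal preconditioner in hindsight. This holds up to a factor polynomial in $K$ and logarithms, and a small additive term. We prove that in sufficiently high dimension this exponent is optimal, for every $K$, among methods built from Gaussian noisy sums. The lower bound allows arbitrary nonlinear processing of each example and unrestricted reuse of the sample within the privacy budget. For fixed $\mu$, it follows that $\Theta(\log\Delta/\log\log\Delta)$ refreshes are necessary and sufficient for such methods to come within a polylogarithmic factor.

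## 1 Introduction

Private optimizers limit the contribution of each example, sum the contributions, and add noise. When some features are far more common than others, it pays to rescale the coordinates first. A good scaling can be computed from public data [2, 15], if suitable data exist. Li et al. [16] proposed DP², which computes the scaling from past private gradients and holds it fixed for many steps. In their experiments on sparse tasks, it was competitive with methods that use public data.

Their analysis bounds the effect of delay on one algorithm. It leaves open how close a rarely refreshed method can come to the best preconditioner, and whether a better clipping rule could make refreshes unnecessary. This paper addresses both points: **How much utility can a given number of preconditioner refreshes buy?**

For linear models trained through noisy sums, the answer is a single exponent. Let $\mu$ be the privacy parameter, and let $\Delta$ bound the number of examples that share a feature. For a fixed number of refreshes, the best achievable worst-case ratio to the guarantee of the best diagonal preconditioner is $\mu\Delta$ raised to the following power, up to logarithms. The worst case includes the choice of dimension.

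| Refreshes | 0 | 1 | 2 | $K-1$ |
|---|---|---|---|---|
| Domains inside the unit $\ell_\infty$ ball | $1/4$ | $1/7$ | $1/10$ | $1/(3K+1)$ |
| Domains inside the unit $\ell_2$ ball | $1/5$ | $1/9$ | $1/13$ | $1/(4K+1)$ |

The lower bound uses gradients that never change, so the need for refreshes does not come from drift. A large population of examples can conceal the frequent features of a smaller one, which in turn conceals those of a still smaller one. We show that a noisy-sum method uncovers only one such population per refresh.

**Contributions.** We give an algorithm that attains these exponents without auxiliary data or distributional assumptions (Theorem 2). It applies to convex losses with fixed per-example gradient envelopes, and it has a stationarity guarantee for smooth non-convex losses with such envelopes (Theorem 3). Our main technical result is the matching lower bound for all Gaussian noisy-sum methods, in dimension $e^{O(K^3)}\Delta^{O(K)}$ (Theorem 4). Together, the bounds show that for each fixed $K$, one more refresh gives a polynomial improvement in the worst case. They also determine the number of refreshes needed for a polylogarithmic ratio (Corollary 1).

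## 2 Background and Related Work

Two datasets are neighbors if one is obtained from the other by replacing an example with the zero example. Allowing arbitrary replacement doubles the parameter $\mu$ in our privacy guarantee.

**Definition 1 (Gaussian differential privacy [8]).** An algorithm is $\mu$-GDP if testing between its outputs on any two neighbors is at least as hard as testing between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, at every significance level.

This implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-differential privacy for all $\delta\in(0,1)$.

**Private Adaptive Optimization.** Asi et al. [2] analyze clipping to a given ellipsoid. For linear models they also estimate the ellipsoid privately, assuming bounded moment ratios and roughly $\sqrt d/\varepsilon$ samples. AdaDPS [15] obtains its scaling from side information. DP² [16] refreshes it periodically, and scale-then-privatize [10] refreshes it at every step. Ghazi et al. [12] obtain nearly optimal rates for gradients of known sparsity. Unknown geometry has also been studied in mean estimation [7, 11], where error is compared with the centered covariance; our benchmark is uncentered. To our knowledge, no earlier work determines the optimal dependence on the number of refreshes.

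**Iterative Release of Frequent Items.** Our algorithm borrows two devices. The first is to release frequent items, remove them from every record, and repeat. This is DP-SIPS, due to Swanberg et al. [19] and developed further by Chen et al. [6]. The second is to separate contributions by dyadic magnitude within one release, as in Dong et al. [9]. We add a threshold schedule and an analysis against the best preconditioner.

**Limits of Few Rounds.** The closest analogue of our lower bound is that of Kuhn, Moscibroda and Wattenhofer [14]. They use nested, locally indistinguishable clusters to show that distributed covering problems need $\Omega(\log\Delta/\log\log\Delta)$ rounds for a polylogarithmic approximation. Our construction shares the idea of nesting. Their locality argument does not apply to noisy sums, which are global and can measure arbitrary combinations of features. Round separations are also known in local privacy [13], and Menart and Nikolov [17] bound the number of gradient queries needed with private oracles.

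Two steps of our proof use known techniques. One is the control of adaptive bias by mutual information [18, 20]. The other is a Bessel-inequality bound of the kind used for Fisher information under local privacy [3].

**Notation.** We minimize $F(w)=\frac1n\sum_{i=1}^n f_i(w)$ over $W\subseteq\mathbb R^d$. The (sub)gradient returned for example $i$ is $g_i(w)$, and $\nabla F=\frac1n\sum_i g_i$. Products, quotients, powers and inequalities between vectors are coordinate-wise. We write $\mathbf 1_A$ for the indicator vector of $A$, and $\operatorname{clip}(v)=v/\max\{1,\|v\|_2\}$. The letters $C,c$ in bounds denote positive absolute constants. Throughout,

$$0<\mu\le1,\qquad 1\le q\le2,\qquad \tfrac1p+\tfrac1q=1,\qquad b=q+2,\qquad \kappa=(\mu\Delta)^{1/(bK+1)}.$$

## 3 Private Optimization with Few Refreshes

### 3.1 Stages and the benchmark

**Assumption 1 (Envelopes).** Each example includes a private vector $x_i\in[0,1]^d$ such that $|g_i(w)|\le x_i$ for all $w\in W$.

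For a linear model with a 1-Lipschitz scalar loss and features in $[-1,1]^d$, the envelope is the absolute value of the feature vector. This covers logistic, hinge and absolute-error losses.

**Assumption 2 (Feature frequency).** Each coordinate is nonzero in at most $\Delta$ envelopes, where $\Delta$ is public and $1/\mu\le\Delta\le n$.

For dense data one takes $\Delta=n$.

**Definition 2 ($K$-stage method).** Fix a finite sequence of noise multipliers with $\sum_t\sigma_t^{-2}\le\mu^2$. At step $t$, the method chooses $w^t\in W$ and observes

$$y^t=\sum_{i=1}^n\varphi_t\big(g_i(w^t),x_i\big)+\mathcal N(0,\sigma_t^2I),$$

with fresh noise. The *encoder* $\varphi_t$ is any measurable map into a Euclidean unit ball of any prespecified finite dimension, with $\varphi_t(0,0)=0$.

The method commits to all its encoders at the start. A *refresh* replaces the encoders of the remaining steps, using everything observed so far. At most $K-1$ refreshes are allowed, at adaptively chosen times. The method may be randomized, and its query points and output may depend arbitrarily on past observations.

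Only changes made before the noise count as refreshes. Full-batch DP-SGD has one stage, as does any optimizer that post-processes its gradients. Full-batch DP² uses one refresh per preconditioner update.

Suppose a scaling $D>0$, including the clipping threshold, were supplied for free. One could then use the encoder $\operatorname{clip}(g/D)$. Its noise is governed by $\|D\|_q$, and its clipping bias by

$$\beta(D)=\Big\|\sum_i\big(x_i-D\operatorname{clip}(x_i/D)\big)\Big\|_q .$$

For convex problems inside the unit $\ell_p$ ball, this gives expected excess risk at most $3(\|D\|_q/\mu+\beta(D))/n$ (Appendix A.1). Our benchmark is this guarantee with the best $D$ for the dataset:

$$\mathrm{OPT}=\frac1n\inf_{D>0}\Big\{\frac{\|D\|_q}{\mu}+\beta(D)\Big\}.$$

### 3.2 Constructing the preconditioner

Fix an accuracy parameter $\zeta\in(0,1]$ and set

$$\ell=\lceil\log_2(2Kdn/\zeta)\rceil,\qquad \omega=4\ell\sqrt K/\mu,\qquad \Delta_k=\Delta\kappa^{-bk}.$$

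A *channel* is a triple $c=(k,u,s)$ consisting of a stage $k\in[K]$, a magnitude $u\in\{1,\frac12,\dots,2^{1-\ell}\}$, and a size $s\in\{1,2,4,\dots,2^{\ell-1}\}$. It is *open* if $k<K$ and $\Delta_k>\omega\sqrt s$, and *closed* otherwise. Its threshold is $\tau_c=\Delta_k$ if it is open and $\tau_c=\omega\sqrt s$ if it is closed.

> **Algorithm 1: Staged preconditioning**
>
> 1. For each $i$ and $u$, initialize the pending set $A_i^{1,u}=\{j:u/2<x_{ij}\le u\}$.
> 2. For $k=1,\dots,K$, and all channels $c=(k,u,s)$ of that stage:
>    - Let $A_{i,c}=A_i^{k,u}$ if $s/2<|A_i^{k,u}|\le s$, and $A_{i,c}=\emptyset$ otherwise.
>    - Release $\hat N_c=N_c+\mathcal N(0,2K\ell s\mu^{-2}I)$, where $N_c=\sum_i\mathbf 1_{A_{i,c}}$.
>    - Select $S_c=\{j:\hat N_{c,j}\ge2\tau_c\}$.
>    - If $A_i^{k,u}$ was placed in an open channel $c$, set $A_i^{k+1,u}=A_i^{k,u}\setminus S_c$. All other pending sets become empty.
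> 3. Set $\hat D=(\zeta/d)\mathbf 1+\sum_c u\sqrt s\,\mathbf 1_{S_c}$, and choose $w^1\in W$.
> 4. For $t=1,\dots,T$:
>    - For all $c$, release $G_c^t=\sum_i g_i(w^t)\mathbf 1_{A_{i,c}}+\mathcal N(0,2TK\ell u^2s\mu^{-2}I)$.
>    - Set $\hat g^t=\frac1n\sum_c\mathbf 1_{S_c}G_c^t$.
>    - Set $w^{t+1}=\arg\min_{w\in W}\big\{\eta\langle\hat g^t,w\rangle+\frac12\sum_j\hat D_j^{2-q}(w_j-w_j^t)^2\big\}$.
> 5. Return $\bar w=\frac1T\sum_{t=1}^T w^t$.

Once the frequent features of an example have been selected, its remaining features move to a channel of smaller or equal size. Smaller channels need less noise.

**Privacy guarantees.** The $k$-th count step concatenates the vectors $\mathbf 1_{A_{i,c}}/\sqrt{s\ell}$ over the channels of stage $k$, with noise multiplier $\sqrt{2K}/\mu$. A gradient step concatenates $g_i\mathbf 1_{A_{i,c}}/(u\sqrt{sK\ell})$ over all channels, with multiplier $\sqrt{2T}/\mu$. If necessary, $g_i$ is first clamped to $[-x_i,x_i]$.

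An example enters at most one channel for each pair $(k,u)$, so both encoders have norm at most one. Also $\sum_t\sigma_t^{-2}=\mu^2$. The last count encoder and all gradient encoders are determined by the first $K-1$ count steps. Adaptive composition of Gaussian mechanisms [8] now gives the following.

**Theorem 1 (Privacy).** *Algorithm 1 is a $K$-stage method. Every $K$-stage method is $\mu$-GDP, whether or not Assumption 2 holds.*

## 4 Convergence Analysis

The proofs for this section are in Appendix A. Write

$$\mathcal E=K^{3/2}\ell^4\Big(\kappa\cdot\mathrm{OPT}+\frac{\zeta}{\mu n}\Big).$$

### 4.1 Convex Cases

**Theorem 2 (Convex problems).** *Let Assumptions 1 and 2 hold. Let the losses be convex, and let $W$ be a nonempty closed convex subset of the unit $\ell_p$ ball. With $T=\lceil(\mu n)^2\rceil$ and $\eta=2\mu n\|\hat D\|_q^{1-q}/(T\sqrt{3K\ell})$, Algorithm 1 satisfies*

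$$\mathbb E F(\bar w)-\min_WF\le C\,\mathcal E .$$

**Trade-offs between refreshes and noise.** The key fact is that counts in a channel must decay if its examples fit in a small ellipsoid. At a cost of about $\kappa\cdot\mathrm{OPT}$, one can therefore select every feature whose count is within a factor $\kappa^{b}$ of the largest. Each stage divides the largest pending count by about $\kappa^b$. Channels with $\sqrt s<\kappa$ are cheap in any case, so the threshold only needs to fall to $\kappa/\mu$. Solving $\Delta\kappa^{-bK}=\kappa/\mu$ gives the exponent.

### 4.2 Non-Convex Cases

The preconditioner depends only on the envelopes, so its construction does not need convexity.

**Theorem 3 (Non-convex problems).** *Let Assumptions 1 and 2 hold, with $W=\mathbb R^d$ and $q=2$. Suppose $F$ is $L$-smooth and $F(w^1)-\inf F\le F_0$. For every $T$, there is a step size computed from $\hat D$ and the public parameters, including $L$ and $F_0$, such that*

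$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w^t)\|_2^2\le C\Big(\frac{LF_0}{T}+\sqrt{LF_0}\,\mathcal E+\mathcal E^2\Big).$$

We do not claim that this stationarity rate is optimal.

## 5 A Matching Lower Bound

**Theorem 4 (Lower bound for $K$-stage methods).** *There are absolute constants $C_0,C_1$ with the following property. Let $K,\Delta$ be positive integers, set*

$$d=\big\lceil\exp\big(C_0K(K^2+\ln\Delta)\big)\big\rceil,\qquad W=[-d^{-1/p},d^{-1/p}]^d,$$

*and suppose $\kappa^2\ge C_1\ln d$. There is an $n\in[\Delta,d^2]$ such that, for every $K$-stage method with output $\hat w\in W$, some dataset of $n$ losses $f_i(w)=\pm\langle x_i,w\rangle$, $x_i\in\{0,1\}^d$, satisfies Assumptions 1 and 2 and*

$$\mathrm{OPT}\le C\sqrt{\ln d}\;\frac{d^{1/q}}{\mu n},\qquad\qquad \mathbb EF(\hat w)-\min_WF\ge c\,\kappa\,\frac{d^{1/q}}{\mu n}.$$

The proof is in Appendix B. Appendix B.6 extends it to Poisson mini-batches with noise multipliers at least one, in a larger dimension.

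The hard dataset mixes $K$ populations of geometrically decreasing size. For each $k$, we draw the expected feature counts of populations $k,\dots,K$ *taken together*, independently across $k$. A method that cannot tell these populations apart learns their combined counts and almost nothing about the next layer. Thus even the last encoder is nearly uninformed about the frequent features of population $K$. It must spread its sensitivity over about $\kappa^2$ features per example, which leaves an error of order $\kappa/\mu$ in a typical count.

**Corollary 1 (Number of refreshes).** *Fix $\mu$ and $q$, and consider the problems of Theorem 2 as $\Delta\to\infty$.*

1. *For fixed $K$, the least $e$ for which $K$-stage methods can guarantee expected excess risk $(\mu\Delta)^e\operatorname{polylog}(nd)\,(\mathrm{OPT}+\frac1{\mu n})$ for all $n,d$ is $e=1/((q+2)K+1)$.*
2. *To guarantee $\operatorname{polylog}(nd)\,(\mathrm{OPT}+\frac1{\mu n})$ for all $n,d$, it is necessary and sufficient to use $\Theta(\log\Delta/\log\log\Delta)$ refreshes.*

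*Proof.* Take $\zeta=1$ in Theorem 2. For fixed $K$, the instances of Theorem 4 have $\ln(nd)=O(\ln\Delta)$, which proves the first claim.

For the second, $K=\lceil\ln\Delta/\ln\ln\Delta\rceil$ gives $\kappa\le(\ln\Delta)^{1/3}$. Conversely, suppose $K\le a\ln\Delta/\ln\ln\Delta$. For large $\Delta$, we have $\kappa\ge(\ln\Delta)^{1/(6a)}$, while the hard instances have $\ln(nd)=O(\ln^3\Delta)$. Given any power of $\ln(nd)$, a small enough $a$ makes Theorem 4 applicable and makes $\kappa/\sqrt{\ln d}$ exceed that power. ∎

## 6 Conclusion and Future Work

For linear models trained through Gaussian noisy sums, we determined the worst-case exponent attainable with each fixed number of refreshes, relative to the guarantee of the best diagonal preconditioner.

Several questions remain. The results concern empirical risk, and sampling error may change the trade-off for population risk. The lower bound needs high dimension, so the optimal number of refreshes as a function of $d$ alone is open. Finally, fixed envelopes can be pessimistic for nonlinear models, and a benchmark that follows the training trajectory may require more refreshes.

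## Appendix A: Proofs of the Upper Bounds

**Lemma 1 (Decay of counts).** *Consider a family of sets, each of size greater than $s/2$ and each satisfying $\sum_{j\in A}D_j^{-2}\le\gamma$. Let $N$ be the sum of their indicators, and suppose $\|N\|_\infty\le M$. Then*

$$\|N^{1/b}\|_q\le\sqrt{2\gamma/s}\;M^{1/b}\|D\|_q .$$

*Proof.* Suppose there are $m\ge1$ sets, and put $\Psi=\sum_jN_j^{q/b}$. Since $q/b+2/b=1$, Hölder's inequality gives

$$\Psi\le\Big(\sum_j N_j/D_j^2\Big)^{q/b}\Big(\sum_jD_j^q\Big)^{2/b}\le(\gamma m)^{q/b}\|D\|_q^{2q/b}.$$

Also $ms/2\le\sum_jN_j\le M^{2/b}\Psi$. Substituting for $m$ yields $\Psi^{2/b}\le(2\gamma M^{2/b}/s)^{q/b}\|D\|_q^{2q/b}$. Raise both sides to the power $b/(2q)$. ∎

Define

$$B=\frac\zeta d\mathbf 1+\sum_{c\text{ closed}}uN_c\mathbf 1_{[d]\setminus S_c},\qquad \xi=\frac{\sqrt{K\ell}\,\|\hat D\|_q}{\mu n}+\frac{\|B\|_q}{n}.$$

**Lemma 2.** *With probability at least $1-(\zeta/(dn))^2$, we have $\xi\le C\mathcal E$.*

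*Proof.* The number $\omega\sqrt s$ equals $\sqrt{8\ell}$ standard deviations of the count noise. Hence $|\hat N_{c,j}-N_{c,j}|\le\omega\sqrt s\le\tau_c$ for all $c,j$, except with probability $2K\ell^2de^{-4\ell}\le(\zeta/(dn))^2$. Work on this event.

Selected coordinates have $N_{c,j}\ge\tau_c$, and unselected ones have $N_{c,j}\le3\tau_c$. For each magnitude, entries pass to the next stage from at most $\ell$ open channels. Together with Assumption 2 for the first stage, this gives

$$\|N_c\|_\infty\le3\ell\Delta_{k-1}\qquad\text{for every }c=(k,u,s).\tag{1}$$

We bound the quantity $\chi_c=u\sqrt s\,\|\min\{1,N_c/\tau_c\}\|_q$. Fix $D>0$, and call $i$ an inlier if $\|x_i/D\|_2\le2$. Split $N_c=N^{\rm in}+N^{\rm out}$ accordingly. By subadditivity, we may bound the two contributions separately.

Clipping removes at least half of each outlier, and entries in the channel exceed $u/2$. Thus $u\|N^{\rm out}\|_q\le4\beta(D)$. The outliers contribute at most $4\beta(D)/\omega\le\mu\beta(D)$ to $\chi_c$.

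For the inliers there are two cases.

- *Either $k<K$ or $\sqrt s\ge\kappa$.* Then $\tau_c\ge\Delta_k$. For $k=K$, this uses $\omega\sqrt s\ge\kappa/\mu=\Delta_K$. Inlier sets satisfy Lemma 1 with $\gamma=16/u^2$. Using (1) and $\min\{1,z\}\le z^{1/b}$, their contribution is at most $\sqrt{32}\,(3\ell)^{1/b}\kappa\|D\|_q$.
- *$k=K$ and $\sqrt s<\kappa$.* Every $j$ in the support of $N^{\rm in}$ has $D_j\ge u/4$. The contribution is at most $4\kappa\|D\|_q$.

Taking the infimum over $D$ gives $\chi_c\le9\ell^{1/3}\kappa\mu n\,\mathrm{OPT}$.

Each channel contributes at most $\chi_c$ to $\|\hat D\|_q$. Each closed channel contributes at most $3\omega\chi_c$ to $\|B\|_q$. Summing over the $K\ell^2$ channels proves the lemma. ∎

### A.1 Proof of Theorem 2

Condition on the count steps, and let $\mathbb E_t$ also condition on $w^t$. An entry $(i,j)$ is selected at most once. If it is never selected, then either $x_{ij}\le2^{-\ell}\le\zeta/(dn)$, or it was left unselected in a closed channel. Therefore

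$$|\mathbb E_t\hat g^t-\nabla F(w^t)|\le\frac Bn,\qquad|\mathbb E_t\hat g^t|\le\hat D,\qquad\operatorname{Var}_t(\hat g_j^t)\le\frac{2TK\ell}{(\mu n)^2}\hat D_j^2.\tag{2}$$

Since $T\ge(\mu n)^2$, we get $\mathbb E_t(\hat g_j^t)^2\le\gamma^2\hat D_j^2$ with $\gamma^2=3TK\ell/(\mu n)^2$.

Let $w^*$ minimize $F$ on $W$. Hölder's inequality gives $\sum_j\hat D_j^{2-q}v_j^2\le\|\hat D\|_q^{2-q}\|v\|_p^2$. The usual telescoping bound for projected gradient descent [5], in this weighted norm, gives

$$\frac1T\sum_t\mathbb E\langle\hat g^t,w^t-w^*\rangle\le\frac{2\|\hat D\|_q^{2-q}}{\eta T}+\frac{\eta\gamma^2}{2}\|\hat D\|_q^q=\frac{2\sqrt{3K\ell}\,\|\hat D\|_q}{\mu n}.$$

The bias in (2) adds at most $2\|B\|_q/n$. By convexity, the conditional expected excess risk is at most $4\xi$. The excess risk never exceeds $2d$, so the failure event of Lemma 2 contributes at most $2\zeta/n$. ∎

The same calculation justifies the benchmark. Given $D$, use $\varphi_t=\operatorname{clip}(g/D)$, $\sigma_t=\sqrt T/\mu$ and $\hat g^t=Dy^t/n$. The bias has $\ell_q$ norm at most $\beta(D)/n$, and one can take $\hat D=D$ and $\gamma^2=2T/(\mu n)^2$.

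### A.2 Proof of Theorem 3

Condition on the count steps. By (2), the bias has norm at most $\xi$, and the total variance is at most $v=2TK\ell\|\hat D\|_2^2/(\mu n)^2\le2T\xi^2$. For $\eta\le1/L$, smoothness gives

$$\mathbb E_tF(w^{t+1})\le F(w^t)-\frac\eta2\|\nabla F(w^t)\|_2^2+\frac\eta2\xi^2+\frac{L\eta^2}{2}v .$$

Sum over $t$ and choose $\eta=\min\{1/L,\sqrt{F_0/(LTv)}\}$. The expected average squared gradient norm is then at most $2LF_0/T+5\sqrt{LF_0}\,\xi+\xi^2$. Now apply Lemma 2. Its failure event contributes at most $\zeta^2/n^2\le\mathcal E^2$, because $\|\nabla F\|_2^2\le d$. ∎

## Appendix B: Proof of Theorem 4

This appendix does not use the internal notation of Algorithm 1. Take $C_0=2400$. The constant $C_1$ is chosen last, and large.

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance, and $Pg=\mathbb E_{x\sim P}\,g(x)$. The vector $x^{j\to a}$ is $x$ with coordinate $j$ set to $a$.

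### B.1 The hard distribution

Set

$$\lambda=\kappa/3,\quad\pi=\lambda^{-q},\quad R=\lceil\lambda^b\rceil,\quad m=\lceil\lambda/\mu\rceil,\quad m_k=mR^{K-k}\ \ (0\le k\le K),$$

and $m_{K+1}=0$. Then $5m_0\le10\cdot2^K\lambda^{bK+1}/\mu\le\Delta$. Since $\kappa^2\ge C_1\ln d\ge C_1K^3$, we may assume that $\lambda/K$ exceeds any given absolute constant.

Draw $\theta_{kj}$ independently for $k\in[K]$ and $j\in[d]$. With probability $\pi$ it is *heavy* and equals $m_{k-1}$. Otherwise it is *light* and uniform on $\{m_k,\dots,2m_k\}$. Every possible value has probability at least $1/m_0$. We have $\mathbb E\theta_{kj}=sm_k$, where

$$s=\pi R+\tfrac32(1-\pi)\in[\lambda^2,2\lambda^2].$$

Put $\theta_{K+1,j}=0$ and define

$$n_k=d(m_k-m_{k+1}),\qquad M=2dm_1,\qquad\rho_{kj}=\frac{\theta_{kj}-\theta_{k+1,j}}{n_k}.$$

Then $0\le\rho_{kj}\le h:=2R/d$ and $\mathbb E\rho_{kj}=s/d$. If $\theta_{kj}$ is light, then $\rho_{kj}\le4/d$.

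Given $\theta$, draw $x_1,\dots,x_M$ independently. With probability $1/2$, an example has label $0$ and equals zero. With probability $n_k/M$, it has label $k$ and law $P_k=\bigotimes_j\mathrm{Ber}(\rho_{kj})$. For every $k\in[K]$, the average of $P_k$ over $\theta$ is the same law,

$$\bar P=\mathrm{Ber}(s/d)^{\otimes d}.$$

Let $\tilde x=x$ if $\|x\|_1\le2s$, and $\tilde x=0$ otherwise. Put $\tau=\sqrt{2s}/\mu\in[m,2m]$ and

$$S=\sum_ix_i,\qquad Y=\sum_i\tilde x_i+Z,\qquad Z\sim\mathcal N(0,\tau^2I).$$

Write $[z]$ for the integer nearest to $z$. The dataset consists of:

- the $M$ losses $\langle\tilde x_i,w\rangle$;
- for each $j$, $\min\{|[Y_j]|,3m_0\}$ copies of the loss $-\operatorname{sign}(Y_j)w_j$;
- enough zero losses to bring the size to $n=M+3dm_0\in[\Delta,d^2]$.

Let $\mathcal H$ be the set of columns of $\theta$ that contain a heavy entry. Let $\mathcal G$ be the event that $|\mathcal H|\le2K\pi d$ and that, for all $i$ and $j$,

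$$\|x_i\|_1\le2s,\qquad\sum_{j'\notin\mathcal H}x_{ij'}\le10\ln d,\qquad S_j\le2m_0,\qquad|Z_j|\le m_0 .$$

A nonzero-label example has marginal law $\bar P$. Given $\theta$, the second sum has mean at most $4$, and $S_j$ is binomial with mean $\theta_{1j}\le m_0$. Chernoff and Gaussian tail bounds therefore give

$$\Pr(\mathcal G^c)\le e^{-\pi d/3}+M\big(e^{-s/3}+e^7d^{-10}\big)+d\big(e^{-m_0/3}+2e^{-R^2/8}\big)\le1/d .$$

On $\mathcal G$, each feature occurs at most $5m_0\le\Delta$ times. Take $D_j=2\sqrt s$ on $\mathcal H$ and $D_j=\sqrt{20\ln d}$ elsewhere. No example is clipped, so

$$\mu n\,\mathrm{OPT}\le2\sqrt s\,(2K\pi d)^{1/q}+\sqrt{20\ln d}\;d^{1/q}\le C\sqrt{\ln d}\;d^{1/q}.\tag{3}$$

Also on $\mathcal G$,

$$nF(w)=-\sum_j[Y_j-S_j]\,w_j.\tag{4}$$

To optimize well, a method must therefore find the signs of $Y-S$.

### B.2 Procedures and likelihood ratios

A *$k$-stage procedure with noise $\nu$* receives answers

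$$\sum_i\psi_t(x_i)+\mathcal N(0,\nu I),\qquad t=0,1,\dots,$$

where $\psi_t(0)=0$, $\|\psi_t(x)\|_2\le1/\sigma_t$ and $\sigma_0=1/\mu$. Thus $\sum_{t\ge0}\sigma_t^{-2}\le2\mu^2$. It commits to its maps and may refresh them $k-1$ times, as in Definition 2. Its *view* $V$ consists of its internal randomness and all answers. A $0$-stage procedure receives no answers.

Any $K$-stage method on our dataset can be simulated by a $K$-stage procedure on $x_1,\dots,x_M$ with noise $1$. The procedure takes $\psi_0(x)=\tilde x/\tau$ to obtain $Y$, and $\psi_t(x)=\varphi_t(\tilde x,\tilde x)/\sigma_t$ afterwards. Knowing $Y$, it adds the contributions of the remaining examples itself. This needs no extra refresh, because the method's initial encoders do not depend on $Y$.

To handle reuse of the sample, we split each noise vector into independent parts $Z_t'+Z_t''$, of variances $\nu'$ and $\nu-\nu'$. For a given run, define the random function

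$$\mathcal L(x)=\exp\Big(\frac1{\nu'}\sum_t\big(\langle\psi_t(x),Z_t'\rangle-\tfrac12\|\psi_t(x)\|_2^2\big)\Big).$$

It satisfies $\mathcal L(0)=1$ and has three further properties.

**(a) It is a likelihood ratio.** Condition on the examples, the internal randomness and $Z''$. Multiplying the successive Gaussian densities shows that adding an example $x$ multiplies the density of the view by $\mathcal L(x)$. Suppose the added example has law $P$ in one experiment and $P'$ in another, independently of everything else. Joint convexity of $H^2$ bounds the distance between the two laws of the view by

$$H^2\le\mathbb E\big(\sqrt{P\mathcal L}-\sqrt{P'\mathcal L}\big)^2.\tag{5}$$

The expectation is over the run without the added example.

**(b) Its moments are bounded.** For fixed $x$, fixed examples and every integer $z$,

$$1\le\mathbb E\mathcal L(x)^z\le\exp\big(z(z-1)\mu^2/\nu'\big).\tag{6}$$

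The upper bound follows by integrating the $Z'_t$ one at a time, from last to first. The lower bound is Jensen's inequality.

**(c) It needs one stage fewer.** For a $k$-stage procedure, the whole function $\mathcal L$ is determined by the view of a $(k-1)$-stage procedure with noise $\nu-\nu'$.

For $k=1$, this holds because $\mathcal L$ depends only on $Z'$ and the internal randomness. For $k\ge2$, the new procedure draws $Z'$ internally and adds it to its answers. It follows the original procedure but does not carry out refresh number $k-1$. The two runs agree until that refresh, so the new procedure can compute its time and the maps it would install. It therefore knows every $\psi_t$ and every $Z'_t$.

### B.3 Each stage reveals one layer

The induction needs a slightly larger class of inputs. For $J\subseteq[d]$, a *$J$-source* consists of at most $M$ examples generated as in B.1, with one change. For $j\in J$, the probabilities $\rho_{kj}$ are replaced by fixed numbers in $[0,h]$, which may depend on the index and label of the example.

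Write $\theta_{\le k}$ and $\theta_{>k}$ for the corresponding rows of $\theta$. Let $I_k$ be the supremum of the conditional mutual information $I(\theta_{>k};V\mid\theta_{\le k})$. The supremum is over $k$-stage procedures with noise at least $k/(2K)$, and over $J$-sources with $|J|\le K-k$. Thus $I_0=0$. Put

$$\delta_k=40R^2d^{\frac1{8K}-1}(I_{k-1}+1).$$

**Lemma 3 (The remaining populations look alike).** *Run a $k$-stage procedure on a $J$-source, where $1\le k\le K$ and $|J|\le K-k+1$. Suppose $\nu'\ge\frac1{2K}$ and $\nu-\nu'\ge\frac{k-1}{2K}$. Let $l\ge k$, and let $P_l$ have any fixed probabilities in $[0,h]$ on $J$. For fixed $j\in[d]$ and $a\in\{0,1\}$, the function $g(x)=\mathcal L(x^{j\to a})$ satisfies*

$$\mathbb E(P_lg-\bar Pg)^2\le\delta_k .$$

*Proof.* Let $\Lambda=d^{1/(16K)}$ and $g_0=\min\{g,\Lambda\}$. Let $\bar P_l$ be the prior average of $P_l$. Decompose

$$P_lg-\bar Pg=P_l(g-g_0)+(P_l-\bar P_l)g_0+(\bar P_l-\bar P)g_0+\bar P(g_0-g).$$

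By (6), $\mathbb E[g(x)^{32K+2}\mid\theta]\le e^{2312K^3}\le d$ for every $x$. Hence $\mathbb E[(g-g_0)(x)^2\mid\theta]\le d\Lambda^{-32K}=1/d$. By Jensen's inequality, the first and last terms each have mean square at most $1/d$.

The product laws $\bar P_l$ and $\bar P$ differ only on $J$. The third term is therefore at most $Kh\Lambda$ in absolute value.

For the second term, first fix any function $g_0$ with values in $[0,\Lambda]$. Then $X=(P_l-\bar P_l)g_0$ is a mean-zero function of $\theta_{>k-1}$. Changing one column of $\theta$ changes $X$ by at most $h\Lambda$. The bounded-differences inequality [4] makes $X$ sub-Gaussian with variance proxy $dh^2\Lambda^2/4$, so

$$\mathbb E\exp\big(X^2/(dh^2\Lambda^2)\big)\le\sqrt2 .$$

By property (c), the actual $g_0$ is determined by the view $V'$ of a $(k-1)$-stage procedure. The rows of $\theta$ are independent, so

$$I(\theta_{>k-1};V')\le I(\theta_{>k-1};V'\mid\theta_{\le k-1})\le I_{k-1}.$$

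Apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$ to the joint law of $(\theta_{>k-1},V')$ and the product of its marginals. It gives $\mathbb EX^2\le dh^2\Lambda^2(I_{k-1}+1)$.

Combining the four terms, with $h=2R/d$ and $K^2\le d$, proves the lemma. ∎

**Lemma 4 (Information grows slowly).** *For $0\le k<K$, we have $I_k+1\le d^{k/(4K)}$. Consequently $\delta_K\le d^{-3/4}$.*

*Proof.* Let $k\ge1$, and fix a procedure and a source allowed in the definition of $I_k$.

*Step 1: reduce to changing one entry of $\theta$.* Let $f\ge0$ be a function of a finite random variable whose atoms have mass at least $1/m_0$, and let $f'$ be an independent copy. With $\operatorname{Ent}(g)=\mathbb E[g\ln(g/\mathbb Eg)]$,

$$\operatorname{Ent}(f^2)\le\frac{\operatorname{Var}(f^2)}{\mathbb Ef^2}\le\frac{2\max f^2}{\mathbb Ef^2}\,\mathbb E(f-f')^2\le2m_0\,\mathbb E(f-f')^2 .$$

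Given $\theta_{\le k}$, the mutual information is the integral, over views, of the entropy of the conditional density as a function of $\theta_{>k}$. Entropy is subadditive over independent variables [4]. Applying the last display to the square root of the density gives

$$I(\theta_{>k};V\mid\theta_{\le k})\le2m_0\sum_{l>k}\sum_{j\notin J}\mathbb EH^2(V_\theta,V_{\theta'}).\tag{7}$$

Here $V_\theta$ is the law of the view given $\theta$, and $\theta'$ is $\theta$ with entry $(l,j)$ resampled.

*Step 2: change one example at a time.* Fix $(l,j)$, and switch the examples from $\theta$ to $\theta'$ one by one. At a given switch, let $P$ and $P'$ be the two laws of the affected example. Use (5) with $\nu'=1/(2K)$. Both laws put mass at least $1/2$ on zero, so $P\mathcal L$ and $P'\mathcal L$ are at least $1/2$. The squared Hellinger distance of the switch is thus at most $\frac12\mathbb E(P'\mathcal L-P\mathcal L)^2$.

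The entry $\theta_{lj}$ affects only $\rho_{lj}$ and $\rho_{l-1,j}$, and it does so with opposite signs. Writing $\partial_j\mathcal L(x)=\mathcal L(x^{j\to1})-\mathcal L(x^{j\to0})$, we have exactly

$$P'\mathcal L-P\mathcal L=\frac{\theta'_{lj}-\theta_{lj}}{M}\,\big(P_l\,\partial_j\mathcal L-P_{l-1}\,\partial_j\mathcal L\big).\tag{8}$$

Condition on column $j$ of both $\theta$ and $\theta'$. The other examples then form a $(J\cup\{j\})$-source, and both $l$ and $l-1$ are at least $k$. After adding and subtracting $\bar P\partial_j\mathcal L$, the bracket in (8) is a signed sum of four terms covered by Lemma 3. Its mean square is at most $16\delta_k$.

Each switch therefore has expected squared distance at most $8m_0^2\delta_k/M^2$. The triangle inequality for $H$ and Cauchy–Schwarz, over at most $M$ switches, give $\mathbb EH^2(V_\theta,V_{\theta'})\le8m_0^2\delta_k$.

*Step 3: solve the recursion.* By (7), $I_k\le16Kd\,m_0^3\delta_k$. Since $R\le m_0\le\Delta$ and $641K\Delta^5\le d^{1/(8K)}$,

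$$I_k+1\le641K\Delta^5d^{1/(8K)}(I_{k-1}+1)\le d^{1/(4K)}(I_{k-1}+1).$$

This proves the first claim. The second follows from $40R^2\le d^{1/(8K)}$. ∎

### B.4 One entry of the last population is well hidden

Run the simulating procedure on $M-1$ examples from B.1, with $\nu=1$ and $\nu'=1/2$. For $a\in\{0,1\}$, define

$$A_{ja}=\mathbb E_{x\sim P_K}\mathcal L(x^{j\to a}),\qquad\Gamma_j=\mathbb E\big(\sqrt{A_{j1}}-\sqrt{A_{j0}}\big)^2 .$$

**Lemma 5.** $\frac1d\sum_j\Gamma_j\le C/\tau^2$.

*Proof.* Define $\bar A_{ja}$ in the same way, with $\bar P$ in place of $P_K$. Lemmas 3 and 4 give

$$\mathbb E\Big(\sqrt{A_{ja}}-\sqrt{\bar A_{ja}}\Big)^2\le\mathbb E|A_{ja}-\bar A_{ja}|\le d^{-3/8}\le1/\tau^2 .$$

It therefore suffices to prove the bound for $\bar A$.

The number $\bar P\mathcal L$ lies between $\bar A_{j0}$ and $\bar A_{j1}$, so

$$\Big(\sqrt{\bar A_{j1}}-\sqrt{\bar A_{j0}}\Big)^2\le\frac{(\bar A_{j1}-\bar A_{j0})^2}{\bar P\mathcal L}\le(\bar A_{j1}-\bar A_{j0})^2\,\bar P(1/\mathcal L).$$

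The centered, normalized bits are orthonormal under $\bar P$. Bessel's inequality gives

$$\frac sd\Big(1-\frac sd\Big)\sum_j(\bar A_{j1}-\bar A_{j0})^2\le\bar P\big((\mathcal L-1)^2\big).$$

For $y,y'>0$, separating the cases $y'\ge\frac12$ and $y'<\frac12$ shows that

$$(y-1)^2/y'\le2(y-1)^2+\tfrac12(y-1)^4+2(1/y'-1)^2 .$$

By (6), $\mathbb E\mathcal L(x)^z=1+O(\mu^2)$ for $z=-2,\dots,4$. Expanding the three terms gives $\mathbb E[(\mathcal L(x)-1)^2/\mathcal L(x')]\le C\mu^2$ for all $x,x'$. The average over $j$ is thus at most $C\mu^2/s=2C/\tau^2$. ∎

### B.5 Completing the proof

Return to the run on all $M$ examples, and fix $j$. Let $n'$ be the number of examples with label $K$, and let $U$ be the number of those with $x_{ij}=1$. Let $\mathcal F$ record:

- the columns of $\theta$ other than $j$;
- which entries of column $j$ are heavy, and the differences $\theta_{kj}-\theta_{Kj}$ for $k<K$;
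- all labels, and the bits $x_{ij}$ of examples whose label is not $K$.

Then $S_j=S_j'+U$, where $S_j'$ is determined by $\mathcal F$.

**The count $U$ is spread out.** Let $E\in\mathcal F$ be the event that column $j$ is entirely light, that $n'/n_K\in[0.99,1.01]$, and that

$$\theta_{kj}-\theta_{Kj}\in[m_k-m,\;2m_k-2m]\qquad\text{for all }k<K .$$

A union bound and Chebyshev's inequality give $\Pr(E)\ge1-K\pi-K/R-10^4/n_K\ge1/2$.

The recorded bits depend on column $j$ of $\theta$ only through its differences. Hence, on $E$, the conditional law of $\theta_{Kj}$ given $\mathcal F$ is uniform on $\{m,\dots,2m\}$. Given also $\theta_{Kj}$, the count $U$ is $\mathrm{Bin}(n',\rho)$ with $\rho=\theta_{Kj}/n_K$.

The standard lower bound on binomial coefficients [1, Lemma 4.7.1], together with $\mathrm{KL}\le\chi^2$, gives

$$\Pr\big(\mathrm{Bin}(n',\rho)=r\big)\ge\frac1{\sqrt{8r}}\exp\Big(-\frac{(r-n'\rho)^2}{n'\rho(1-\rho)}\Big)\qquad(0<r<n').$$

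Let $\mathcal I$ be the set of integers in $[5m/4,7m/4]$. For $r\in\mathcal I$, at least $\sqrt m$ values of $\theta_{Kj}$ lie within $\sqrt m$ of $rn_K/n'$. Each gives probability at least $c/\sqrt m$ to $U=r$. So, for an absolute $c_0>0$,

$$\Pr(U=r\mid\mathcal F)\ge c_0/m\qquad\text{on }E,\text{ for all }r\in\mathcal I.\tag{9}$$

**Nearby counts give similar views.** Let $Q_r$ be the law of the view given $\mathcal F$ and $U=r$. Outside column $j$, the examples of label $K$ are conditionally i.i.d., and the procedure is symmetric in its examples. Hence $Q_r$ is unchanged by further conditioning on $\theta_{Kj}$ and on which $r$ examples contain $j$. Put $\eta(r)=H^2(Q_r,Q_{r+1})$ for $r<n'$, and $\eta(n')=0$.

Suppose example 1 has label $K$ and $x_{1j}=0$. Changing that bit turns $Q_U$ into $Q_{U+1}$. Apply (5) conditionally on $\theta$, the labels, and column $j$ of the data. The resulting bound on $\eta(U)$ depends only on $\theta$ and the other examples, and its mean is $\Gamma_j$. By exchangeability,

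$$\frac1M\mathbb E\big[\eta(U)(n'-U)\big]=\mathbb E\big[\eta(U)\,\mathbf 1\{\text{example 1 has label }K,\ x_{1j}=0\}\big]\le\frac{n_K}{M}\Gamma_j .$$

On $E\cap\{U\in\mathcal I\}$ we have $n'-U\ge n_K/2$. With (9), this gives

$$\frac{c_0}m\,\mathbb E\Big[\mathbf 1_E\sum_{r\in\mathcal I}\eta(r)\Big]\le2\Gamma_j.\tag{10}$$

**The method often chooses the wrong sign.** Let $\alpha=\lceil c_1\tau\rceil$ for a small absolute constant $c_1$. For large $C_1$, we have $\alpha\le2c_1\tau$. Define

$$\mathrm{Err}_j=\big\{|Y_j-S_j|\ge\alpha\ \text{ and }\ (Y_j-S_j)\hat w_j\le0\big\},$$

and let $e(r)=\Pr(\mathrm{Err}_j\mid\mathcal F,U=r)$.

At least $m/4$ values of $r$ satisfy $r,r+3\alpha\in\mathcal I$. For such an $r$, let $O_r=\{Y_j-S_j'-r\in[\alpha,2\alpha]\}$. On $O_r$, the choice $\hat w_j\le0$ is an error when $U=r$, and the choice $\hat w_j>0$ is an error when $U=r+3\alpha$. For any laws $Q,Q'$ and event $O$, we have $Q(O)\le2Q'(O)+2H^2(Q,Q')$. With the triangle inequality for $H$, this yields

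$$e(r)+e(r+3\alpha)\ge\tfrac12Q_r(O_r)-3\alpha\sum_{r'=r}^{r+3\alpha-1}\eta(r').\tag{11}$$

On $\mathcal G$ we have $Y_j-S_j=Z_j$, and $Z_j$ is independent of $(\mathcal F,U)$. Therefore

$$Q_r(O_r)\ge\frac{\alpha}{5\tau}-\Pr(\mathcal G^c\mid\mathcal F,U=r).$$

Multiply (11) by $c_0\mathbf 1_E/m$, sum over these $r$, and take expectations. By (9) and (10),

$$2\Pr(\mathrm{Err}_j)\ge\frac{c_0\alpha}{80\tau}-\frac1d-18\alpha^2\Gamma_j .$$

By Lemma 5, the average of the right side over $j$ is at least $c_0c_1/80-1/d-Cc_1^2$. Choose $c_1$ small, and then $C_1$ large, which also makes $d$ large. We obtain $\sum_j\Pr(\mathrm{Err}_j\cap\mathcal G)\ge cd$.

By (4), each error on $\mathcal G$ adds at least $\alpha d^{-1/p}/n$ to the excess risk. Hence

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\big(F(\hat w)-\min_WF\big)\Big]\ge\frac{c\,\alpha\,d^{1/q}}{n}\ge\frac{c'\kappa\,d^{1/q}}{\mu n}.$$

The randomness of the method and its noise are independent of the construction. So some dataset arising on $\mathcal G$ has at least this expected excess risk. It also satisfies (3), which proves Theorem 4. ∎

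### B.6 Mini-batches

Suppose step $t$ includes each example independently with a prespecified probability $r_t$, and the sampled batch is not revealed. Suppose also that $\sigma_t\ge1$ and $\sum_tr_t^2/\sigma_t^2\le\mu^2$.

Let $X_t$ be the factor for step $t$ in $\mathcal L(x)$. The likelihood ratio becomes $\prod_t(1-r_t+r_tX_t)$, with $r_0=1$. Properties (a) and (c) still hold, after also conditioning in (a) on the sampling of the other examples.

Given the past, $\ln X_t\sim\mathcal N(-v/2,v)$ with $v\le1/(\nu'\sigma_t^2)\le1/\nu'$. For each integer $z$, Taylor's theorem gives

$$\mathbb E(1-r_t+r_tX_t)^z\le1+z^2r_t^2\,\mathbb E\big[(X_t-1)^2(1+X_t^{z-2})\big]\le1+C_{z,\nu'}\,r_t^2/\sigma_t^2 .$$

Thus (6) holds with upper bound $\exp(2C_{z,\nu'}\mu^2)$. Lemma 5 uses only fixed values of $z$ and $\nu'$, so only its absolute constant changes. Lemma 3 needs only that $d$ exceed a constant depending on $K$. Theorem 4 therefore holds for these methods with $d=\lceil C_K\Delta^{C_0K}\rceil$, where $C_K$ depends only on $K$.
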